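# Vanishing components in nonnegative tensor factorization: multiplicative updates without Kuhn–Tucker limit points and a sharp rate threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we examine the normalized multiplicative updates for Nonnegative Tensor Factorization (NTF) with the Kullback–Leibler (KL) divergence, applied to one mode at a time. The Kuhn–Tucker guarantee stated for these updates assumes that no component vanishes. We show that this assumption cannot be removed. For every order $n\ge 3$ we construct a strictly positive tensor on which, with any number $K\ge3$ of components and from an open set of strictly positive starting points, the factors do not converge. Moreover, no limit point is a Kuhn–Tucker point of the problem in which the first factor carries the weights. For $n=3$ the size $6\times7\times6$ suffices. The fitted tensors of the example converge at rate $O(1/t)$, and this exponent is the threshold: for positive data and a positive start, if all fitted tensors converge at rate $O(t^{-1-\delta})$ with $\delta>0$, then the factors converge to a Kuhn–Tucker point.

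**Keywords** Nonnegative Tensor Factorization · Kullback–Leibler divergence · Multiplicative updates · Kuhn–Tucker conditions · Latent class models

## 1 Introduction

Multiplicative updates for Nonnegative Matrix Factorization (NMF) were popularized in Lee and Seung (1999, 2000) and carried over to tensors in Welling and Weber (2001). They never increase the cost function. Whether they lead to points that satisfy the Karush–Kuhn–Tucker (KKT) conditions is a more delicate question, because an entry close to zero hardly moves even when its partial derivative is very negative.

In Finesso and Spreij (2006), NMF with the KL divergence was analysed as an alternating minimization in the sense of Csiszár and Tusnády (1984). In Zafeiriou and Petrou (2011) this analysis was extended to tensors of arbitrary order. Their Theorems 2.1 and 2.2 and Corollary 2.1 assert convergence of the normalized factors and the KKT conditions, provided that no column of the first factor tends to zero. Vanishing columns are set aside there, since they do not contribute to the limiting fit. A corresponding hypothesis appears in Theorem 3.5 of Chi and Kolda (2012), which concerns exact block minimization.

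Later guarantees usually modify the algorithm. In Lin (2007) the least squares updates were safeguarded, while in Hien and Gillis (2021), Hood and Schein (2026) and Leplat (2026) all entries are kept above a positive floor. On the negative side, numerical misconvergence was reported in Gonzalez and Zhang (2005) and, for the KL divergence, in Chi and Kolda (2012), where it is caused by entries at or numerically near zero. We know of no earlier example in which the KL updates, run in exact arithmetic from a positive start, are proved to have a limit point that is not a KKT point.

Our example has two classical relatives. In Powell (1973) exact coordinate descent with three blocks was made to cycle on a specially designed function, whereas with two blocks its limit points are stationary (Grippo and Sciandrone 2000). Here the cost function is prescribed and only the data can be chosen. From population biology we borrow the observation that a quantity with a large average growth factor can die out in a fluctuating environment (Lewontin and Cohen 1969). The fluctuation we need comes from updating the modes in turn. For comparison, convergent trajectories of analytic gradient flows do not oscillate (Ding 2026).

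The contributions of this paper are the following.

- For all $n\ge3$ and $K\ge3$ we give positive data and an open set of positive starts for which the mode-by-mode updates do not converge and have no KKT limit point, in the sense of Corollary 2.1 of Zafeiriou and Petrou (2011). The violation exceeds a prescribed constant at every iteration.
- We prove, for positive data and starts, that the hypothesis on vanishing columns can be dropped when the fitted tensors converge at rate $O(t^{-1-\delta})$. Our example has rate $O(1/t)$, so $\delta=0$ is not allowed.

The paper is arranged as follows. In Sect. 2 we recall the update rules. In Sect. 3 we state the two theorems and discuss their scope. In Sect. 4 we construct the tensor and explain how the algorithm behaves on it. Sect. 5 concludes, and the proofs are collected in the Appendices. We write (ZP $m$) for equation $m$ of Zafeiriou and Petrou (2011).

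## 2 NTF with the KL divergence

### 2.1 Multiplicative update rules

Let $\mathcal P$ be a strictly positive probability tensor of size $I_1\times\dots\times I_n$, with cells $\mathbf k=(k_1,\dots,k_n)$. A parameter $\theta$ consists of a probability vector of weights $(a_1,\dots,a_K)$ and of probability vectors $q_j^l$, one for each mode $j$ and component $l$. The fitted tensor and the cost are

$$\mathcal O_\theta=\sum_{l=1}^K a_l\,q_1^l\circ\dots\circ q_n^l,\qquad f(\theta)=D_{\rm KL}(\mathcal P\|\mathcal O_\theta).$$

With the entrywise ratio $\mathcal R=\mathcal P/\mathcal O_\theta$ we define

$$R_j^l(k)=\sum_{\mathbf k:\,k_j=k}\mathcal R(\mathbf k)\prod_{m\ne j}q_m^l(k_m),\qquad \rho_l=\sum_k q_j^l(k)R_j^l(k).$$

The number $\rho_l$ does not depend on $j$. The updates of the weights and of mode $j$ are

$$a_l\leftarrow a_l\rho_l,\qquad q_j^l(k)\leftarrow q_j^l(k)R_j^l(k)/\rho_l. \tag{1}$$

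A *step* computes $\mathcal R$ and uses it to update the weights, or one mode, or both. A *sweep* is a fixed finite sequence of steps in which the modes $1,\dots,n$ are updated once each, in this order, and the weights at least once. We write $\theta^{(t)}$ for the iterates of a sweep. Three familiar algorithms have this form.

- Updating the weights together with mode 1 gives (ZP 48)–(ZP 49).¹
- Updating the weights after mode $n$ gives the latent variable algorithm (ZP 97)–(ZP 98).
- Updating the weights together with every mode gives the Lee–Seung rule for tensors with normalized columns. This is the algorithm of Chi and Kolda (2012) with one inner iteration and without their correction of zeros.

¹ The numerator of (ZP 49) uses the factors already updated in the current sweep. We take the denominator to be the column sum, as in (ZP 9) and (ZP 97), because the printed denominator does not preserve the constraints.

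### 2.2 Kuhn–Tucker conditions and the auxiliary function

In problem (ZP 46) the variables are $\mathbf Q_1(k,l)=a_lq_1^l(k)$ and $\mathbf Q_j(k,l)=q_j^l(k)$ for $j\ge2$. The divergence $\sum(\mathcal P\log(\mathcal P/\mathcal O)-\mathcal P+\mathcal O)$ has partial derivatives

$$\frac{\partial D_{\rm KL}}{\partial \mathbf Q_1(k,l)}=1-R_1^l(k),\qquad \frac{\partial D_{\rm KL}}{\partial \mathbf Q_j(k,l)}=a_l\bigl(1-R_j^l(k)\bigr)\quad(j\ge2). \tag{2}$$

A *KKT point* is a point at which these derivatives are nonnegative and vanish at all positive entries. The first expression in (2) is also the slope of the cost when $\mathbf Q_1$ moves towards the matrix with a single 1 in position $(k,l)$. A negative value therefore gives a feasible descent direction.

Suppose that $\theta$ has positive weights and a positive fit, and that $\tilde\theta$ has the same zero entries as $\theta$. Jensen's inequality gives the usual auxiliary function bound

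$$f(\tilde\theta)-f(\theta)\le-\sum_l a_l\rho_l\log\frac{\tilde a_l}{a_l}-\sum_{l,j,k}a_lq_j^l(k)R_j^l(k)\log\frac{\tilde q_j^l(k)}{q_j^l(k)}. \tag{3}$$

Hence no step increases $f$, and a step that changes $a$ to $\tilde a$ gains at least $D_{\rm KL}(\tilde a\|a)$.

## 3 Convergence properties in the presence of vanishing components

**Theorem 3.1** *Let $n\ge3$, $I_1,I_3\ge6$, $I_2\ge7$, $I_j\ge2$ for $j>3$, and $N>0$. There is a strictly positive probability tensor $\mathcal P$ of size $I_1\times\dots\times I_n$ with the following property. For every $K\ge3$ and every sweep there is a nonempty open set of strictly positive starting points from which:*

*(a) all fitted tensors computed in sweep $t$ lie within $O(1/t)$ of a fixed positive tensor;*

*(b) for each $l\ge3$, the weight $a_l$ tends to zero geometrically and $q_2^l$ does not converge;*

*(c) for each $l\ge3$, at every iterate and at every limit point,*

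$$\min_k\ \frac{\partial D_{\rm KL}}{\partial \mathbf Q_1(k,l)}\le-N.$$

*In particular, no limit point is a KKT point.*

The tensor is constructed in Sect. 4 and the proof is completed in Appendix E. By (c), the KKT stopping test of Chi and Kolda (2012, Sect. 3.2) is never passed with a tolerance below $N$. This happens with positive probability under any random initialization with a positive density.

The next theorem shows that the nonconvergence in (b) is necessary for (c), and that the exponent in (a) cannot be increased.

**Theorem 3.2** *Let $\mathcal P$ and the starting point be strictly positive, and let $n$, $K$ and the sweep be arbitrary.*

*(a) If $\theta^{(t)}$ converges, its limit is a KKT point, whether or not some weights vanish.*

*(b) If, for some $\delta>0$, all fitted tensors computed in sweep $t$ lie within $O(t^{-1-\delta})$ of a fixed tensor, then $\theta^{(t)}$ converges.*

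The proof is given in Appendix F. Part (a) is the standard ratio argument, also used in Finesso and Spreij (2006). Part (b) applies the Łojasiewicz method (Absil et al. 2005), with decaying perturbations treated as in Huang and Takáč (2001).

We note three restrictions on Theorem 3.1. First, the data are specially tuned, and it is the set of starting points that is open. Second, the theorem does not cover matrices, or the variant (ZP 57)–(ZP 59) in which all modes are updated from the same ratio tensor. Third, at a vanishing component the KKT conditions depend on the parametrization. If the weights are separate variables, as in (ZP 99), the conditions there require only $\rho_l\le1$, which our example satisfies. For that formulation the conclusion is the nonconvergence in (b).

## 4 Construction of the tensor

The first two components will approach their limit along a spiral. The remaining components will be too light to disturb this spiral, but their factors will be driven by it.

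### 4.1 A degenerate factorization with two components

Let $n=3$ and $K=2$, and let every mode have the indices $0,1,2,3,*$. We put

$$\pi_1=\left(\tfrac18,\tfrac18,\tfrac18,\tfrac18,\tfrac12\right),\qquad \pi_2=\pi_3=\left(\tfrac15,\tfrac15,\tfrac15,\tfrac15,\tfrac15\right),$$

$$\sigma_1=\left(\tfrac14,\tfrac14,\tfrac14,\tfrac14,0\right),\qquad \sigma_2=\sigma_3=\left(\tfrac1{10},\tfrac1{10},\tfrac1{10},\tfrac1{10},\tfrac35\right).$$

Let $\theta^\star$ have weights $(1-\varepsilon,\varepsilon)$ and factors $q_j^1=\pi_j$, $q_j^2=\sigma_j$, and let $\mathcal O^\star$ be its fit. With $\mathrm i=\sqrt{-1}$, define $\chi_j(k)=\mathrm i^k/\sqrt{2\pi_j(0)}$ for $k\ne *$, and $\chi_j(*)=0$. We regard $\chi_j$ as a function of $k_j$, read $j+1$ cyclically, and set

$$\mathcal P_0=\mathcal O^\star(1+\varepsilon h),\qquad h=\kappa\sum_{j=1}^3\operatorname{Re}\bigl((1+\mathrm i)\chi_j\bar\chi_{j+1}\bigr)-\lambda\,\mathbf 1_{\{k_1=*\}}\operatorname{Re}(\chi_2\bar\chi_3). \tag{4}$$

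The cost $f$ for the data $\mathcal P_0$ is analytic near $\theta^\star$ in the affine space of vectors with unit sums. For a tangent vector $u$, let $u_0$ be its weight part and $u_j$ its part in mode $j$, each regarded as a tangent vector.

The only zero entry of $\theta^\star$ is $x=q_1^2(*)$. Let $U$ be the space of tangent vectors whose $x$-entry is zero. At $\theta^\star$ we define the Hessian $H=D^2f$ and the forms

$$G(w,u)=\sum_l\frac{w_0(l)u_0(l)}{a_l}+\sum_{l,j,k}a_l\frac{w_j^l(k)u_j^l(k)}{q_j^l(k)},$$

$$M(w,u)=G(w,u)+\sum_{1\le m<j}H(w_j,u_m),$$

where the zero entry is omitted from $G$.

**Lemma 4.1** *The numbers $\varepsilon\in(0,1)$, $\kappa$ and $\lambda$ can be chosen so that $\mathcal P_0$ is a strictly positive probability tensor and the following holds. There are a real-linear injection $v:\mathbb C\to U$ with image $V$, a tangent vector $\xi$ with $x$-entry 1, real numbers $\gamma>0$ and $\omega\ne0$, and a complex number $c\neq0$, such that:*

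*(i) $R_j^l\equiv1$ at $\theta^\star$, $H$ is positive semidefinite with kernel $V$, $H(\xi,U)=0$ and $H(\xi,\xi)=\varepsilon\gamma$;*

*(ii) $M$ is nondegenerate on $V$, and every $w\in V$ satisfies $w_0=0$, $M(w,\xi)=0$ and $H(w_j,u_0)=0$ for all $j$ and $u$;*

*(iii) for $u=x\xi+v(z)$ and $w\in V$,*

$$\tfrac12D^3f(\theta^\star)(u,u,w)=\gamma x\,M\bigl(w,v((1+\mathrm i\omega)z)\bigr);$$

*(iv) for the cells $\mathbf c_+=(0,0,*)$ and $\mathbf c_-=(0,2,*)$, the derivative of $\log(\mathcal O_\theta(\mathbf c_+)/\mathcal O_\theta(\mathbf c_-))$ at $\theta^\star$ along $x\xi+v(z)$ is $\operatorname{Re}(cz)$.*

The proof is given in Appendix A. The frequency $\omega$ is nonzero because $M$ is not symmetric on $V$, and this is where three modes are used. With two modes, kernel vectors without a weight part satisfy $H(w_2,u_1)=-H(w_2,u_2)$, which is symmetric.

### 4.2 Rare indices

For $j>3$ we give mode $j$ the single index 0, so that $\mathcal P_0$ has order $n$. We then enlarge each mode to size $I_j$ by adding new indices, called *rare*. Among them we distinguish one index $o_j$ in each mode $j\ne2$, and two indices $b_+,b_-$ in mode 2.

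Every index $k$ has an old index $\hat k$ as its *parent*. An old index is its own parent, the parent of $o_3$ is $*$, the parent of $b_-$ is 2, and all other rare indices have parent 0. For a small $\eta>0$, let $\nu_j(k)=\eta$ on rare indices. On old indices, define $\nu_j$ so that it sums to one over each set of indices with a common parent.

We *lift* parameters and tangent vectors by replacing $q_j^l$ with $k\mapsto q_j^l(\hat k)\nu_j(k)$. From now on $\theta^\star,\xi,v$ denote the lifts and $\mathcal O^\star$ the lifted fit, and we put

$$\mathbf c_\pm=(o_1,b_\pm,o_3,\dots,o_n).$$

**Lemma 4.2** *Prescribe positive numbers $\mathcal R^\star(\mathbf k)$ on all cells with at least two rare indices. For all sufficiently small $\eta$ there is a strictly positive probability tensor $\mathcal P$ which equals $\mathcal R^\star\mathcal O^\star$ on these cells and for which (i)–(iv) of Lemma 4.1 hold, with the same $\varepsilon,\gamma,\omega,c$.*

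The proof is given in Appendix B.

### 4.3 The spiral

In this subsection $\mathcal P$ is a tensor from Lemma 4.2, $K=2$, and the sweep is arbitrary.

**Lemma 4.3** *There are a complement $Y$ of $V$ in $U$, a norm on $Y$ and $\vartheta<1$ with the following property. Write $\theta-\theta^\star=x\xi+v(z)+y$ with $y\in Y$, and let $s=|x|+|z|+\|y\|$ be small. Then each step of the sweep moves the parameter by $O(\|y\|+s^2)$, and the whole sweep gives*

$$\begin{aligned}x'&=x-\gamma x^2+O(s\|y\|+s^3),\\ z'&=z-\gamma(1+\mathrm i\omega)xz+O(s\|y\|+s^3),\\ \|y'\|&\le\vartheta\|y\|+O(s^2).\end{aligned}\tag{5}$$

The proof is given in Appendix C. It is convenient to start counting iterations at a large integer $T$.

**Lemma 4.4** *Fix $Z\in\mathbb C$ and $C_0>0$, and let $T$ be sufficiently large. Let $\theta_T$ be within $T^{-3}$ of*

$$\theta^\star+\xi/(\gamma T)+v(ZT^{-1-\mathrm i\omega}). \tag{6}$$

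*Let $\theta_T,\theta_{T+1},\dots$ be a finite or infinite sequence in which $\theta_{t+1}$ is within $C_0t^{-3}$ of the image of $\theta_t$ under the sweep. Put $Z_t=t^{1+\mathrm i\omega}z_t$. Then*

$$x_t=O(1/t),\quad \|y_t\|=O(t^{-2}),\quad Z_t=Z+O(T^{-1/2}),\quad Z_{t+1}-Z_t=O(t^{-3/2}),$$

*with constants independent of $T$ and of the length of the sequence.*

The proof is given in Appendix D.

### 4.4 The vanishing components

We now prescribe the ratios. Let $\Lambda=2N+4$ and

$$\phi=e^{-4\pi/|\omega|}\bigl(e^{2\pi/(3|\omega|)}-1\bigr).$$

Choose $0<\zeta\le1/10$ with $3\Lambda(5\zeta)^\phi\le\frac12$. Let $d_+=1$ and $d_-=3$, regarded as old indices of mode 1. We set

$$\mathcal R^\star(\mathbf c_\pm)=\tfrac12,\qquad \mathcal R^\star(d_+,b_+,o_3,\dots,o_n)=\mathcal R^\star(d_-,b_-,o_3,\dots,o_n)=\Lambda, \tag{7}$$

and $\mathcal R^\star=\zeta$ on every other cell with at least two rare indices. The tensor of Theorem 3.1 is the one that Lemma 4.2 provides for these ratios.

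The construction has a simple interpretation. A latent class concentrated on $\mathbf c_+$ and $\mathbf c_-$ loses about half its weight at each weight update. Its log-odds between $b_+$ and $b_-$ accumulate the small differences created by the spiral, and so oscillate like a large multiple of $\cos(\omega\log t)$.

At any time, the cost could be lowered by moving mass to one of $d_+,d_-$ in this class. However, each of these two indices also passes through long unfavourable periods, in which it loses more than it gained. The descent direction is always present, and the algorithm never exploits it.

## 5 Conclusions

For tensors of order at least three and at least three components, we showed that the normalized mode-by-mode KL updates can fail to have any KKT limit point of problem (ZP 46), although the data and the start are strictly positive. The hypothesis on vanishing columns therefore cannot simply be deleted. For positive data and starts it can be replaced by convergence of the fitted tensors at rate $O(t^{-p})$ when $p>1$, but not when $p=1$. Whether the hypothesis is needed for $K=2$, for matrices, or for simultaneous updates is not decided here.

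## Appendix

## A Proof of Lemma 4.1

Each term of $h$ contains $\chi$ or $\bar\chi$ in two different modes, and $\chi_j$ has mean zero under both $\pi_j$ and $\sigma_j$. Hence $R_j^l\equiv1$ at $\theta^\star$. It follows that $Df(\theta^\star)=0$ and that $\mathcal P_0$ has total mass $\sum_la_l\rho_l=1$. For bounded $\kappa,\lambda$ and small $\varepsilon$, the tensor $\mathcal P_0$ is positive.

*The limit $\varepsilon\to0$.* Means and norms below refer to the product measure $\boldsymbol\pi=\pi_1\circ\pi_2\circ\pi_3$. Put $e_j=\sigma_j/\pi_j-1$. The functions $1,e_j,\operatorname{Re}\chi_j,\operatorname{Im}\chi_j$ are orthonormal. We use the coordinates

$$a_2=\varepsilon\alpha,\qquad q_j^1=\pi_j(1+\varepsilon\beta_j),\qquad q_j^2=\pi_j(1+r_j),$$

where $\beta_j$ and $r_j$ have mean zero. Then $\theta^\star$ is the point $\alpha=1$, $\beta_j=0$, $r_j=e_j$, and

$$\mathcal O_\theta/\boldsymbol\pi=1+\varepsilon\Gamma+O(\varepsilon^2),\qquad \Gamma=\sum_j\beta_j+\alpha\Bigl(\prod_j(1+r_j)-1\Bigr).$$

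Similarly $\mathcal P_0/\boldsymbol\pi=1+\varepsilon(\Gamma^\star+h)+O(\varepsilon^2)$, where $\Gamma^\star$ is the value at $\theta^\star$. Thus $F=f/\varepsilon^2$ extends analytically to $\varepsilon=0$, where it equals $\frac12\|\Gamma-\Gamma^\star-h\|^2$. With $z_j=\mathbb E(r_j\chi_j)$, this is, up to a constant,

$$\tfrac12\|\Gamma-\Gamma^\star\|^2-\alpha\kappa\sum_j\operatorname{Re}\bigl((1+\mathrm i)z_j\bar z_{j+1}\bigr)+\alpha\lambda x\operatorname{Re}(z_2\bar z_3). \tag{8}$$

Take a tangent vector $(\dot\alpha,\dot\beta,\dot r)$. Write $\dot r_j=s_je_j+g_j$ with $g_j\perp1,e_j$, and put $\dot z_j=\mathbb E(g_j\chi_j)$. Splitting $\dot\Gamma$ into its orthogonal one-way, two-way and three-way interactions, we find that the Hessian of (8) at $\theta^\star$ is

$$\begin{aligned}&\sum_j\|\dot\beta_j+\dot\alpha e_j+\dot r_j\|^2+\sum_{m<j}(\dot\alpha+s_m+s_j)^2+(\dot\alpha+s_1+s_2+s_3)^2\\&\qquad+3\sum_j\|g_j\|^2-2\kappa\sum_j\operatorname{Re}\bigl((1+\mathrm i)\dot z_j\bar{\dot z}_{j+1}\bigr).\end{aligned}\tag{9}$$

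It does not involve $\lambda$. We have $\|g_j\|\ge|\dot z_j|$, with equality only for $g_j=\operatorname{Re}(\dot z_j\bar\chi_j)$. The last sum is a circulant Hermitian form. Its eigenvalues are $1$, for the vector $(1,1,1)$, and $(-1\pm\sqrt3)/2$. Hence for $\kappa=3/2$ the form (9) is positive semidefinite, and its kernel consists of the vectors

$$v(z):\qquad\dot\alpha=0,\qquad \dot r_j=-\dot\beta_j=\operatorname{Re}(z\bar\chi_j). \tag{10}$$

*Choice of $\kappa$.* Let $\tau$ be the shift $k\mapsto k+1 \pmod 4$, applied in all modes at once and fixing $*$. It preserves $\theta^\star$, $F$, $G$ and the splitting into modes. The eigenspaces $E_\pm$ of $\tau^2$ for the eigenvalues $\pm1$ are therefore orthogonal for $H$ and for $G$. The space $E_-$ lies in $U$ and has no weight part. On $E_-$ the map $\tau$ is a complex structure, for which $D^2F(\theta^\star)$ is Hermitian and (10) is complex-linear.

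Fix a $\tau$-invariant inner product in the above coordinates. At $(\varepsilon,\kappa)=(0,3/2)$, the least eigenvalue of the Hessian on $E_-$ is zero, is simple over $\mathbb C$, and has a negative derivative in $\kappa$. On $E_+$ the Hessian is positive definite. For $(\varepsilon,\lambda)$ near any point $(0,\lambda_0)$, the implicit function theorem gives a smooth $\kappa(\varepsilon,\lambda)$ that keeps this eigenvalue zero. The Hessian is then positive semidefinite. Its kernel is the image of a complex-linear map $v:\mathbb C\to E_-$, which depends smoothly on $(\varepsilon,\lambda)$ and equals (10) at $\varepsilon=0$.

Let $\xi$ minimize the Hessian form over the vectors of $E_+$ with $x$-entry 1. It is unique, hence $\tau$-invariant, and it depends smoothly on $(\varepsilon,\lambda)$. It satisfies $H(\xi,U)=0$. Put $A=D^2F(\xi,\xi)>0$ and $\gamma=\varepsilon A$. This proves (i). The three identities in (ii) hold because $w$ and the $w_j$ lie in $E_-$, while $u_0$ and all parts of $\xi$ lie in $E_+$.

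*Choice of $\lambda$.* By $\tau^2$-invariance, $D^3F(\xi,\xi,w)=0$ for $w\in V$, and $D^3F$ vanishes on $V\times V\times V$. A real bilinear form on $\mathbb C$ that is invariant under multiplication by $\mathrm i$ is the real part of a complex multiple of $z\bar z'$. The multiplier is real if the form is symmetric. Hence

$$D^3F(\xi,v(z),v(z'))=B\operatorname{Re}(z\bar z'),\qquad M(v(z'),v(z))=\varepsilon\operatorname{Re}(Sz\bar z'),$$

with $B$ real and $S$ complex.

The form $G$ contributes to $S$ the real number

$$\sum_j\bigl(1+e_j(0)\bigr)^{-1}+O(\varepsilon)=\tfrac92+O(\varepsilon).$$

By polarizing (9), the pairs $(j,m)=(2,1),(3,2),(3,1)$ contribute $-\frac32\varepsilon$ times $1+\mathrm i$, $1+\mathrm i$ and $1-\mathrm i$ respectively, up to $O(\varepsilon^2)$. Thus $S$ is smooth in $(\varepsilon,\lambda)$, and

$$S=\tfrac92+O(\varepsilon),\qquad \operatorname{Im}S=-\tfrac32\varepsilon+O(\varepsilon^2). \tag{11}$$

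In particular $M$ is nondegenerate on $V$. Moreover, (iii) holds with $\mu=B/(AS)$ in place of $1+\mathrm i\omega$.

At $\varepsilon=0$ the quantities $\xi,v,A,S$ do not depend on $\lambda$, and (8) gives $B=B_0+2\lambda$ for a constant $B_0$. We take for $\lambda_0$ the value at which $\mu=1$. Since $\partial\mu/\partial\lambda$ is real and nonzero there, the implicit function theorem gives $\lambda(\varepsilon)$ with $\operatorname{Re}\mu=1$. By (11), $\omega=\operatorname{Im}\mu\ne0$ for small $\varepsilon>0$.

*Property (iv).* All factors of $\theta^\star$ and of $\xi$ are constant on $\{0,1,2,3\}$, so the derivative along $\xi$ is zero. Along (10) we have

$$\dot\Gamma=\sum_j\operatorname{Re}(z\bar\chi_j)\Bigl(\prod_{m\ne j}(1+e_m)-1\Bigr).$$

Only the term $j=2$ differs between the two cells, and $(1+e_1(0))(1+e_3(*))-1=5$. The derivative along $v(z)$ is therefore $10\varepsilon\chi_2(0)\operatorname{Re}z+O(\varepsilon^2|z|)$. This is a nonzero functional of $z$ for small $\varepsilon>0$. ∎

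## B Proof of Lemma 4.2

On cells with at least two rare indices put $\mathcal P=\mathcal R^\star\mathcal O^\star$. These entries are $O(\eta^2)$. The other entries are determined by requiring

$$\sum_{\mathbf k:\ \hat{\mathbf k}=\mathbf k^0,\ k_j=k}\mathcal P(\mathbf k)=\nu_j(k)\,\mathcal P_0(\mathbf k^0)\qquad\text{whenever }\hat k=k_j^0, \tag{12}$$

for every old cell $\mathbf k^0$.

Indeed, for rare $k$ the sum contains exactly one cell with a single rare index. Its entry is thereby fixed at $\eta\mathcal P_0(\mathbf k^0)+O(\eta^2)$. We then choose the entry at $\mathbf k^0$, which is $\mathcal P_0(\mathbf k^0)+O(\eta)$, so that the cells with parent $\mathbf k^0$ have total mass $\mathcal P_0(\mathbf k^0)$. Subtraction gives (12) for old $k$. For small $\eta$, $\mathcal P$ is a positive probability tensor.

At a lifted parameter, the cost differs from the old cost by a constant, and by (12) the number $R_j^l(k)$ equals the old $R_j^l(\hat k)$. Let $W$ be the space of tangent vectors with no weight part whose entries sum to zero over each set of indices with a common parent. Then $W\subset U$, and $W$ is a complement of the lifted tangent vectors. Since $Df$ vanishes on $W$ at all lifted parameters, $W$ is $H$-orthogonal to the lifted vectors.

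Lifting preserves $G$, the $x$-entry and the splitting into modes. The parents of the new cells $\mathbf c_\pm$ are the old ones. Hence (i)–(iv) follow once $H$ is shown to be positive definite on $W$.

Let $u\in W$, and put $\psi_j^l=u_j^l/q_j^l$ at $\theta^\star$, with value zero at the zero entry. Let $|\psi|$ be the Euclidean norm of the values at rare indices. The values at old indices are $O(\eta|\psi|)$. Let $p_l=a_l\prod_jq_j^l/\mathcal O^\star$, which depends only on the parent cell. Then

$$H(u,u)=\sum_{\mathbf k}\mathcal P(\mathbf k)\Bigl[\Bigl(\sum_{l,j}p_l\psi_j^l(k_j)\Bigr)^2-\sum_lp_l\sum_{j\ne m}\psi_j^l(k_j)\psi_m^l(k_m)\Bigr].$$

The products involving two different modes contribute $O(\eta^2|\psi|^2)$, because the two indices are both rare with probability $O(\eta^2)$, and just one is rare with probability $O(\eta)$. By (12), the remaining terms are at least

$$\eta\sum_j\sum_{k\text{ rare}}\ \sum_{\mathbf k^0:\,k_j^0=\hat k}\mathcal P_0(\mathbf k^0)\Bigl(\sum_lp_l(\mathbf k^0)\psi_j^l(k)\Bigr)^2.$$

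The ratio $p_2/p_1$ is proportional to $\prod_{j\le3}\sigma_j/\pi_j$. It is nonconstant on every slice that occurs here, since $*$ is not the parent of a rare index in mode 1. The last expression is therefore at least a fixed positive multiple of $\eta|\psi|^2$, which dominates for small $\eta$. ∎

## C Proof of Lemma 4.3

The steps are analytic near $\theta^\star$ and fix it. Let $\Delta$ be the displacement of a step taken at $\theta$, and let $w\in U$ be a fixed vector supported on the parts that this step updates. By (1), and since each vector in $w$ sums to zero,

$$\begin{aligned}Df(\theta)w&=-\sum_l\frac{w_0(l)\Delta_0(l)}{a_l}-\sum_{l,j,k}a_l\rho_l\frac{w_j^l(k)\Delta_j^l(k)}{q_j^l(k)}\\&=-G(w,\Delta)+O(|\theta-\theta^\star|\,|\Delta|),\end{aligned} \tag{13}$$

where the $x$-entry is again omitted.

*The linear part.* We use the classical energy argument for semidefinite systems (Keller 1965). A step multiplies $x$ by $1+O(s)$, so its linearized displacement lies in $U$. By (13), the linearized step is $u\mapsto u+d$, where $d\in U$ is supported on the updated parts and satisfies $G(w,d)=-H(w,u)$ for all $w$ as above. By (i), this map fixes $\xi$ and $V$ pointwise. The bound $O(\|y\|+s^2)$ on the displacements follows.

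Expanding (3) to second order at $\theta^\star$ gives $H\le G$ on $U$. Hence

$$H(u+d,u+d)=H(u,u)-2G(d,d)+H(d,d)\le H(u,u)-G(d,d).$$

Let $J$ be the linearized sweep. If $u\in U$ and $H(Ju,Ju)=H(u,u)$, then every $d$ vanishes. Since every part is updated, $H(U,u)=0$, and so $u\in V$. Thus $J$ induces a strict contraction of $U/V$ in the norm defined by $H$.

As $J$ is the identity on $V$, the space $Y=(J-I)U$ is a $J$-invariant complement of $V$ in $U$. With $\|y\|^2=H(y,y)$ we obtain the third line of (5).

*The equation for $x$.* Let $\partial$ be the tangent vector that points from $q_1^2$ to the point mass at $*$ and is zero elsewhere. The update of mode 1 multiplies $x$ by

$$R_1^2(*)/\rho_2=1-Df\,\partial/(a_2\rho_2).$$

At $\theta^\star$ we have $\partial-\xi\in U$, so $H(\partial,\xi)=\varepsilon\gamma$, while $H(\partial,V)=0$ and $a_2\rho_2=\varepsilon$. The multiplier is therefore $1-\gamma x+O(\|y\|+s^2)$, which gives the first line of (5).

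*The equation for $z$.* Fix $w\in V$, and now let $\Delta$ be the displacement of the whole sweep. Mode $j$ is updated at the point $\theta+\sum_{1\le m<j}\Delta_m$ plus a displacement of the weights. We apply (13) to $w_j$ at this point and use $H(w_j,u_0)=0$. Summing over $j$ gives

$$Df(\theta)w=-M(w,\Delta)+O(s\|y\|+s^3). \tag{14}$$

The linear terms of (14) say that $M(w,(J-I)u)=-H(w,u)=0$. Hence $M(w,Y)=0$. Since also $M(w,\xi)=0$, we have $M(w,\Delta)=M(w,v(z'-z))$. On the other hand, Taylor's formula and (iii) give

$$Df(\theta)w=\gamma x\,M\bigl(w,v((1+\mathrm i\omega)z)\bigr)+O(s\|y\|+s^3).$$

As $M$ is nondegenerate on $V$, the second line of (5) follows. ∎

## D Proof of Lemma 4.4

We prove by induction that, for a suitable constant $C_1$,

$$|\gamma tx_t-1|\le t^{-1/2},\qquad |Z_t-Z|\le1,\qquad\|y_t\|\le C_1t^{-2}. \tag{15}$$

These bounds hold at $t=T$ when $T$ is large. Suppose that they hold up to time $t$. If $T\ge C_1$, then $s=O(1/t)$ with a constant independent of $C_1$. By (5),

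$$\|y_{t+1}\|\le(\vartheta C_1+C_2)t^{-2},$$

where $C_2$ is independent of $C_1$. We fix $C_1$ so that $\vartheta C_1+C_2<C_1$. The third bound then holds at time $t+1$ for large $T$.

The errors in the first two lines of (5), including the perturbation, are now $O(t^{-3})$. Hence

$$1/x_{t+1}=1/x_t+\gamma+O(1/t).$$

Summation gives $1/x_{t+1}=\gamma(t+1)+O(\log t)$, which implies the first bound for large $T$. Finally,

$$Z_{t+1}=(1+1/t)^{1+\mathrm i\omega}\bigl(1-(1+\mathrm i\omega)\gamma x_t\bigr)Z_t+O(t^{-2})=Z_t+O(t^{-3/2}).$$

Summation gives $Z_{t+1}=Z+O(T^{-1/2})$. This completes the induction and proves the stated estimates. ∎

## E Proof of Theorem 3.1

Let $\mathcal P$ be the tensor of Sect. 4.4. Fix $K\ge3$ and a sweep, and put

$$L=2+2\log(\Lambda/\zeta),\qquad Z=\mathrm i\omega L/c.$$

We count iterations from a large $T$. No implied constant below depends on $T$.

*Coordinates.* The *reduced parameter* consists of components 1 and 2, with their weights divided by $a_1+a_2$. For each component $l\ge3$ we define

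$$\ell=\log\frac{q_2^l(b_+)}{q_2^l(b_-)},\qquad p_\pm=\frac{q_2^l(b_\pm)}{q_2^l(b_+)+q_2^l(b_-)}.$$

The *small variables* of this component are its weight $a_l$ and the ratios

$$\frac{q_j^l(k)}{q_j^l(o_j)}\quad(j\ne2,\ k\ne o_j),\qquad \frac{q_2^l(k)}{q_2^l(b_+)+q_2^l(b_-)}\quad(k\ne b_\pm).$$

The reduced parameter, the numbers $\ell$ and the small variables are coordinates on the set of strictly positive parameters.

*The starting points.* Given $T$, choose $\varepsilon_0>0$ such that

$$\varepsilon_0(5\zeta)^{-T}(2/3)^{t-T}\le t^{-3}\qquad\text{for all }t\ge T. \tag{16}$$

We admit the strictly positive parameters for which:

- the reduced parameter is at distance less than $T^{-3}$ from (6);
- $|\ell-L\cos(\omega\log T)|<\frac12$ for each $l\ge3$;
- all small variables are less than $\varepsilon_0$.

This set is open. It is nonempty because (6) is strictly positive for large $T$.

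We show by induction that all small variables at time $t$ are at most $t^{-3}$. This holds at time $T$ by (16). Suppose that it holds for $T\le t\le t_1$.

*The first two components.* While the fit is near $\mathcal O^\star$, the ratio $\mathcal R$ lies between two positive constants. The small variables therefore remain $O(t^{-3})$ throughout sweep $t$. Consequently the reduced parameter follows the steps of the two-component sweep up to errors $O(t^{-3})$. We apply Lemma 4.4 successively for $t=T,\dots,t_1$, and it keeps the fit near $\mathcal O^\star$. Together with Lemma 4.3, it shows that throughout sweep $t$ the reduced parameter is

$$\theta^\star+x_t\xi+v(z_t)+O(t^{-2}), \tag{17}$$

and the fit is $\mathcal O^\star+O(1/t)$.

*The multipliers of the other components.* Fix $l\ge3$. A cell that differs from $\mathbf c_+$ or $\mathbf c_-$ in at most one position has at least $n-1\ge2$ rare indices, so its limiting ratio was prescribed in Sect. 4.4. Up to errors $O(1/t)$, we therefore have throughout sweep $t$

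$$\rho_l=R_j^l(o_j)=R_2^l(b_\pm)=\tfrac12,\qquad R_1^l(d_\pm)=\Lambda p_\pm+\zeta p_\mp, \tag{18}$$

and $R_j^l(k)=\zeta$ for all other pairs $(j,k)$.

*The oscillation.* More precisely, $R_2^l(b_\pm)=\mathcal R(\mathbf c_\pm)+O(t^{-3})$. By (7), (17) and property (iv),

$$\ell_{t+1}-\ell_t=-\operatorname{Re}(cz_t)+O(t^{-2}).$$

Now $(t+1)^{-\mathrm i\omega}-t^{-\mathrm i\omega}=-\mathrm i\omega t^{-1-\mathrm i\omega}+O(t^{-2})$. By Lemma 4.4, the sequence

$$\ell_t-\operatorname{Re}\Bigl(\frac{c}{\mathrm i\omega}Z_tt^{-\mathrm i\omega}\Bigr)$$

therefore has increments $O(t^{-3/2})$. Since $Z_t=Z+O(T^{-1/2})$, we obtain for large $T$

$$|\ell_t-L\cos(\omega\log t)|\le1\qquad(T\le t\le t_1). \tag{19}$$

*Decay of the small variables.* Let $T$ be large. By (18), each sweep multiplies $a_l$ by at most $2/3$. It multiplies every small ratio, except the two that belong to $d_\pm$, by at most $3\zeta<2/3$.

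Let $u_t$ be the value of $q_1^l(d_+)/q_1^l(o_1)$ at time $t$. By (18), $u_{t+1}\le3\Lambda u_t$. If $\cos(\omega\log t)\le-\frac12$, then (19) gives $p_+\le e^{\ell_t}\le\zeta/\Lambda$. Since mode 1 is updated before mode 2, in this case $u_{t+1}\le5\zeta u_t$.

Put $t'=t_1+1$. On the interval $[e^{-4\pi/|\omega|}t',t')$ the phase $\omega\log t$ varies by $4\pi$. This interval therefore contains a subinterval on which the phase varies by $2\pi/3$ and the cosine is at most $-\frac12$. The subinterval has length at least $\phi t'$, so it contains at least $\phi t'-T$ integers $t\ge T$. By the choice of $\zeta$,

$$u_{t'}\le\varepsilon_0(3\Lambda)^{t'}(5\zeta)^{\phi t'-T}\le\varepsilon_0(5\zeta)^{-T}2^{-t'}.$$

The same argument applies to $d_-$, using the times at which the cosine is at least $\frac12$. By (16), all small variables at time $t'$ are at most $t'^{-3}$. The induction is complete.

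*Conclusion.* Estimates (17)–(19) now hold for all $t\ge T$. Part (a) follows from (17) and the bound on the weights $a_l$, $l\ge3$. These weights decay geometrically. By (19), $\limsup\ell_t\ge L-1>0$ and $\liminf\ell_t\le1-L<0$, while $q_2^l(b_+)+q_2^l(b_-)\to1$. This proves (b).

One of $p_+,p_-$ is always at least $\frac12$. By (18), for large $T$ and every $t\ge T$,

$$\max_kR_1^l(k)\ge\Lambda/2-1=N+1.$$

By (2), this is (c) at every iterate. Since $\mathcal O^\star$ is positive, the inequality passes to all limit points by continuity. ∎

## F Proof of Theorem 3.2

Since $f$ does not increase and $\mathcal P$ is positive, all fits are bounded away from zero. Thus $\mathcal R$ stays between two positive constants.

*Part (a).* The gains of the steps tend to zero. By (3), so do the changes of the weights in each step. Every factor that occurs within sweep $t$ belongs to $\theta^{(t)}$ or $\theta^{(t+1)}$. Hence all intermediate parameters have the same limit, and the multipliers in (1) converge.

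If the successive ratios of a positive convergent sequence have a limit, this limit is at most 1, and it equals 1 when the sequence has a positive limit. At the limit point we therefore have $R_j^l(k)\le\rho_l\le1$. The first inequality is an equality if $q_j^l(k)>0$, and the second if $a_l>0$. By (2), the KKT conditions hold.

*Part (b).* Let $\mathcal R^\infty$ be the limit of the ratio tensors, and put $e_t=t^{-1-\delta}$. Fix $l$. The entrywise square roots $b_j=\sqrt{q_j^l}$ form a point $b$ of a product of unit spheres. On this compact analytic manifold define

$$\Phi(b)=\sum_{\mathbf k}\mathcal R^\infty(\mathbf k)\prod_jb_j(k_j)^2.$$

Let $\Psi$ be the smooth map that performs the $n$ mode updates of component $l$ with $\mathcal R^\infty$ in place of $\mathcal R$. For one such update, put

$$\Sigma=\sum_kq_j^l(k)\bigl(R_j^l(k)-\rho_l\bigr)^2.$$

The update increases $\Phi$ by exactly $\Sigma/\rho_l$. The squared gradient of $\Phi$ on the $j$th sphere is $4\Sigma$, and the squared displacement of $b_j$ lies between two positive constant multiples of $\Sigma$. Since $\nabla\Phi$ is Lipschitz, the sum of the $n$ displacements is comparable to $\|\nabla\Phi(b)\|$. Hence, with positive constants $c_i$ and $C_i$,

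$$\Phi(\Psi b)-\Phi(b)\ge c_1\|\nabla\Phi(b)\|^2,\qquad\|\Psi b-b\|\le C_1\|\nabla\Phi(b)\|.$$

The true iterates satisfy $b^{(t+1)}=\Psi b^{(t)}+O(e_t)$. Put $g_t=\|\nabla\Phi(b^{(t)})\|$. The gradient at $\Psi b^{(t)}$ is $O(g_t)$, so the perturbation changes $\Phi$ by $O(g_te_t+e_t^2)$. It follows that

$$\Phi(b^{(t+1)})-\Phi(b^{(t)})\ge c_2(g_t+e_t)^2-C_2e_t^2.$$

Thus $\Phi(b^{(t)})-C_2\sum_{r\ge t}e_r^2$ increases to a limit $\Phi_\infty$. Its distance $d_t>0$ from this limit satisfies

$$d_t-d_{t+1}\ge c_2(g_t+e_t)^2.$$

The gradient inequality of Łojasiewicz (1965), combined with compactness, gives an exponent $p\in(0,1)$ such that

$$|\Phi-\Phi_\infty|^p\le C_3\|\nabla\Phi\|\quad\text{wherever }|\Phi-\Phi_\infty|\text{ is sufficiently small}.$$

We may increase $p$ so that $(1+\delta)/(1+2\delta)\le p<1$. Then $(\sum_{r\ge t}e_r^2)^p=O(e_t)$, and so $d_t^p=O(g_t+e_t)$. By concavity, for large $t$,

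$$d_t^{1-p}-d_{t+1}^{1-p}\ge(1-p)d_t^{-p}(d_t-d_{t+1})\ge c_3(g_t+e_t).$$

Hence $\sum_t(g_t+e_t)<\infty$, and $b^{(t)}$ converges.

It remains to treat the weight. The gradient inequality gives $|\Phi(b^{(t)})-\Phi_\infty|=O(g_t)$, so every value of $\rho_l$ used in sweep $t$ is $\Phi_\infty+O(g_t+e_t)$. The case $\Phi_\infty>1$ is impossible because $0<a_l\le1$. If $\Phi_\infty<1$, then $a_l\to0$. If $\Phi_\infty=1$, the increments of $\log a_l$ are absolutely summable. In both remaining cases $a_l$ converges. ∎
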